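# Limit Shapes of Posterior Imprecision on the Simplex at Power Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of priors on the probability simplex turns $N$ categorical observations into a set of predictive distributions. We ask which sets can arise in this way. Fix the number of categories and suppose that, away from the boundary of the simplex, the predictive set is to first order the frequency vector plus $N^{-a}$ times a convex set $K$, which may depend continuously on the frequencies. For $0<a<1$, we prove that some set of priors behaves in this way if and only if each $K$ carries a centred distribution whose variance, in the Fisher metric, is at least $1-2a$ times the largest squared norm in $K$. The set of priors can then be chosen near-ignorant. In particular, for $1/2\le a<1$ the only constraint is that $K$ contain the origin. For $a=1$ and sets with non-empty interior, we obtain a different necessary and sufficient condition. No shape occurs for $a>1$. Finally, shrinking norm balls around the frequencies are exact predictive sets for all samples if their radius is $s/N$, and only if $N$ times their radius converges.

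**Keywords.** Prior near-ignorance, Imprecise Dirichlet Model, predictive credal set, Fisher metric, confidence region.

## 1 Introduction

Suppose that $N$ independent observations of a variable with $m\ge2$ categories give the counts $n=(n_1,\dots,n_m)$ and the frequencies $f=n/N$. The unknown vector of chances $P$ lies in the simplex

$$\Delta=\Big\{p\in\mathbb R^m: p_i\ge0,\ \sum_i p_i=1\Big\}.$$

Under a prior $\pi$, the next observation has distribution $q=E_\pi[P\mid n]$. A set of priors $\mathscr M$ therefore gives the *predictive set*

$$\mathscr C(n)=\overline{\operatorname{conv}}\,\{E_\pi[P\mid n]:\pi\in\mathscr M\}.\tag{1}$$

For Walley's *Imprecise Dirichlet Model* (IDM) with strength $s$, this set is $(n+s\Delta)/(N+s)$ [2]. Three of the properties that recommend IDM will concern us.

*Near-ignorance:* before any observation, each non-trivial event about the next outcome has lower probability 0 and upper probability 1.

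*Symmetry principle (SP):* the model is invariant under permutations of the categories.

*Learning/Convergence Principle (LCP):* the predictive set shrinks to the frequencies as $N$ grows.

Mangili and Benavoli [1] looked for other models with these properties among the normalized infinitely divisible distributions. Two of their models have closed-form bounds. The Normalized 2dof Gamma model (N2dG) gives a total variation ball of radius $s/N$ around $f$. The Normalized 1/2-Stable model (N1/2S) removes half a count from each observed category and redistributes it freely. Priors outside the Dirichlet family can thus produce predictive sets with a new geometry.

Other families are known. Imprecision of order $1/N$ results from bounding the derivative of the log-density [3] or from limits of conjugate and truncated exponential priors [4, 5]. Intervals of measures give imprecision of order $1/\sqrt N$ [6]. There are also rules that prescribe the predictive set without any prior, such as Nonparametric Predictive Inference [7] and the neighbourhoods used in distributionally robust optimization [8].

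Less is known about the converse problem. For one prior, a linear posterior mean characterizes conjugacy [9], and corrections of order $1/N$ obey a gradient condition [10]. For sets of priors, the structural results in [11, 12] concern invariance under pooling of the categories, which we do not impose.

This paper asks which geometries are possible at all, and at which rates. We keep $m$ fixed and work to first order, with frequencies in the interior of $\Delta$. Section 2 defines the limit shape of a model at rate $N^{-a}$. Section 3 contains the main result, a necessary and sufficient condition for every $0<a<1$. To our knowledge, no such condition was available. Section 4 treats $a\ge1$, assuming non-empty interior when $a=1$. Section 5 considers exact equality for all samples. Sections 6 and 7 apply the results to confidence regions and to the models of [1, 2].

## 2 Shapes

A *prior* is a probability measure on $\Delta$ that gives positive mass to the interior $\Delta^\circ$, so that Bayes' rule applies to every sample. A *model* is a non-empty set of priors. It does not depend on the data or on $N$.

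Differences of probability vectors lie in $T=\{y\in\mathbb R^m:\sum_i y_i=0\}$. We write $y\cdot z$ and $|y|$ for the Euclidean product and norm. The *Fisher metric* at $p\in\Delta^\circ$ is

$$\langle y,z\rangle_p=\sum_i\frac{y_iz_i}{p_i},\qquad \|y\|_p^2=\langle y,y\rangle_p .$$

A *field* assigns to each $p\in\Delta^\circ$ a non-empty compact convex set $K(p)\subset T$, continuously in the Hausdorff distance.

**Definition 1.** *A model has shape $K$ with exponent $a>0$ if, for every $p\in\Delta^\circ$ and every sequence of counts with $N\to\infty$ and $f\to p$,*

$$N^a\big(\mathscr C(n)-f\big)\longrightarrow K(p)\tag{2}$$

*in the Hausdorff distance.* ■

By a diagonal argument, such a limit is always a field, and the convergence is uniform for $f$ in compact subsets of $\Delta^\circ$.

**Example 1.** IDM has shape $s(\Delta-p)$ with exponent 1. The bounds of N2dG and N1/2S in [1] describe the constant fields $s(\Delta-\Delta)$ and $\{y\in T:y_i\ge-1/2\}$, also with exponent 1. ■

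### 2.1 Priors with a density

Parametrize $\Delta^\circ$ by $\theta\in T$ through $p_i=e^{\theta_i}/\sum_je^{\theta_j}$. Lebesgue measure $d\theta$ is then proportional to $dp/\prod_ip_i$. The likelihood $p^n=\prod_ip_i^{n_i}$ satisfies $\nabla_\theta\,p^n=(n-Np)p^n$.

If a prior is proportional to $e^{F(\theta)}d\theta$ with $F$ Lipschitz, integration by parts gives

$$N(q-f)=E[\nabla_\theta F\mid n].\tag{3}$$

This is the mechanism of the bounded derivative model [3]. Note also that $\nabla_\theta$ is the gradient with respect to $p$ in the Fisher metric.

## 3 Rates slower than $1/N$

**Theorem 1.** *Let $0<a<1$ and let $K$ be a field. Some model has shape $K$ with exponent $a$ if and only if, for every $p\in\Delta^\circ$, there is a random vector $Y$ with values in $K(p)$ such that*

$$E[Y]=0,\qquad E\|Y\|_p^2\ \ge\ (1-2a)\max_{y\in K(p)}\|y\|_p^2 .\tag{4}$$

*In that case the model can be chosen near-ignorant and such that $\max_{q\in\mathscr C(n)}|q-f|\to0$ as $N\to\infty$, uniformly over all samples. It can also be chosen to satisfy SP if $K$ is equivariant under permutations.* ■

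The proof is given in the Appendix. When $0\in K(p)$, write $\sigma^2(p)$ for the largest value of $E\|Y\|_p^2$ over centred distributions on $K(p)$, and $R(p)$ for the largest norm in $K(p)$. Then (4) reads $\sigma^2\ge(1-2a)R^2$.

The factor $1-2a$ has the following origin. A prior whose prediction differs from $f$ by $N^{-a}y$ has accumulated an excess logarithmic loss of at least about $N^{1-2a}\|y\|_p^2/2$. By exchangeability, this loss does not depend on the order of the data. For a suitable random order, the $j$-th observation contributes at most about $j^{-2a}\sigma^2/2$. Summing over $j$ gives (4). The larger part of the proof shows that there is no other obstruction.

**Corollary 1.** *Let $K$ be a field.*

1. *For $1/2\le a<1$, $K$ is a shape with exponent $a$ if and only if $0\in K(p)$ for all $p$.*
2. *For $0<a<1/2$, it is a shape whenever $-(1-2a)K(p)\subset K(p)$ for all $p$. If $m=2$, this condition is also necessary.* ■

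For the first statement, take $Y=0$ and note that the mean of any $Y$ lies in $K(p)$. For the second, choose $y$ of largest norm. The centred distribution on $y$ and $-(1-2a)y$ has variance $(1-2a)\|y\|_p^2$. Necessity for $m=2$ follows because the largest variance of a centred distribution on an interval $[-\beta,\alpha]$ is $\alpha\beta$.

Condition (4) involves one point $p$ at a time. Apart from continuity, the shapes at different frequencies are unrelated.

## 4 The rate $1/N$

At the rate of IDM the condition is no longer pointwise. Given a field $K$, put

$$h(\theta,v)=\max_{y\in K(p(\theta))}y\cdot v,\qquad d(\theta,\xi)=\inf_\gamma\int h(\gamma,\dot\gamma)\,dt,$$

where the infimum is over polygonal paths in $T$ from $\theta$ to $\xi$. The length of a path may be negative.

**Theorem 2.** *Let $K$ be a field whose values have non-empty interior in $T$. Some model has shape $K$ with exponent 1 if and only if*

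$$d(\theta,\xi)+d(\xi,\theta)>0\ \text{ for all }\theta\ne\xi,\qquad\text{and}\qquad\int_Te^{-d(\theta,0)}d\theta<\infty .\tag{5}$$

*No model has a shape with exponent $a>1$.* ■

The proof is given in the Appendix. The first condition says that the closed paths through two given distinct points have lengths bounded below by a positive number. The second allows the priors to be proper. Unlike Theorem 1, this theorem does not assert near-ignorance.

## 5 Exact neighbourhoods

We now ask when a neighbourhood of $f$ equals the predictive set, including for samples with small or zero counts.

**Theorem 3.** *Let $K\subset T$ be compact and convex, with $0$ in its interior.*

1. *The set of all priors proportional to $e^Fd\theta$, with $F$ Lipschitz and $\nabla_\theta F\in K$ almost everywhere, is near-ignorant. It satisfies $\mathscr C(n)=(f+K/N)\cap\Delta$ for every non-empty sample.*
2. *Suppose that $0<r_N\to0$ and that some model satisfies $\mathscr C(n)=(f+r_NK)\cap\Delta$ for all sufficiently large samples. Then $Nr_N$ has a finite limit.* ■

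The proof is given in the Appendix. The first part adapts the constructions of [3, 5]. It covers total variation, Kolmogorov and 1-Wasserstein balls of radius $s/N$. For balls of radius $N^{-a}$ with $0<a<1$, Corollary 1 gives first-order agreement in the interior, while the second part excludes exact agreement for all samples.

**Example 2.** Take $K=\{y\in T:|y_i|\le1\}$. If an event $A$ contains $r$ observed categories with total count $n_A$, its lower probability is

$$\frac{n_A-\min(r,\,m-|A|)}{N}.$$

This is the lower probability of Nonparametric Predictive Inference with $m\ge3$ known categories [7]. Its one-step predictions therefore come from a fixed set of proper priors, whether or not all categories have been observed. ■

## 6 Predictive sets as confidence regions

The predictive set of IDM has diameter of order $1/N$, so the probability that it contains a given true $p\in\Delta^\circ$ tends to zero. Theorem 1 shows that this is not a limitation of near-ignorance.

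**Corollary 2.** *Let $K$ be a field whose values contain $0$ and have non-empty interior. There is a near-ignorance model satisfying LCP such that, under sampling from any $p\in\Delta^\circ$,*

$$\Pr{}_p\big(p\in\mathscr C(n)\big)\longrightarrow\Pr\big(Z_p\in K(p)\big),$$

*where $Z_p$ is centred Gaussian with covariance $\operatorname{diag}(p)-pp^\top$.* ■

To see this, apply Theorem 1 with $a=1/2$. The convex sets $\sqrt N(\mathscr C(n)-f)$ converge almost surely to $K(p)$, and $\sqrt N(p-f)$ converges in law to $Z_p$. The boundary of $K(p)$ is a null set.

**Example 3.** For ordered categories, let $K=\{y\in T:\max_j|y_1+\dots+y_j|\le1.36\}$. The predictive set then agrees to first order with the Kolmogorov–Smirnov band, and its limiting coverage is at least $0.95$. ■

## 7 Differences with IDM

Theorem 1 tells us how slowly each geometry of Example 1 can shrink.

| Field | $K(p)$ | $\inf_p\sigma^2/R^2$ | Possible $a\in(0,1)$ |
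|---|---|---|---|
| IDM | $s(\Delta-p)$ | $0$ | $a\ge1/2$ |
| N2dG | $s(\Delta-\Delta)$ | $1$ | all |
| N1/2S | $\{y\in T:y_i\ge-1/2\}$ | $1/(m-1)$ | $a\ge\frac{m-2}{2m-2}$ |

Table 1: Exponents with which each field is the shape of some model.

The N2dG field is centrally symmetric, so $\sigma=R$. The other two are simplices. By convexity, their largest variance is attained by the unique centred distribution on the vertices.

For IDM, the vertices $s(e_i-p)$ have weights $p_i$ and squared norms $s^2(1/p_i-1)$. Hence $\sigma^2=s^2(m-1)$, while $R$ is unbounded.

For N1/2S, the vertices have equal weights and squared norms $(m(m-2)/p_i+S)/4$, where $S=\sum_j1/p_j$. Hence $\sigma^2=(m-1)S/4$ and $R^2\le(m-1)^2S/4$. The last bound is asymptotically attained when exactly one coordinate of $p$ tends to zero.

## 8 Conclusions

For a fixed number of categories, we have determined the interior limit shapes of predictive sets at every power rate, except for shapes with exponent 1 that have empty interior somewhere. There are three regimes. With exponent 1, the shapes at different frequencies are tied together by a path condition. With exponents in $[1/2,1)$, every field containing the origin occurs. With smaller exponents, the variance inequality (4) limits the asymmetry of the shape.

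We have not classified the behaviour near the boundary, rates other than powers, or the exact radii in Theorem 3 for which $Nr_N$ converges without being constant. It is also open whether likelihood-ratio confidence regions, to which Theorem 3 does not apply, can be predictive sets for all samples.

## A Appendix: Proofs

### A.1 Two identities

Let $\psi$ be smooth with compact support in $\Delta^\circ$. Taylor's formula and the multinomial moments give, uniformly in $p$,

$$E_p[\psi(f)(n-Np)]=\nabla_\theta\psi(p)+O(N^{-1/2}).$$

Integrating against a prior $\pi$ and conditioning on $n$, we obtain

$$E_\pi\big[\psi(f)\,N(q-f)\big]\longrightarrow-\int\nabla_\theta\psi\,d\pi.\tag{6}$$

For positive counts, put

$$M(n)=\int p^nd\pi,\qquad B(n)=\frac{\prod_i\Gamma(n_i)}{\Gamma(N)},\qquad u(n)=\log\frac{B(n)}{M(n)}.$$

Stirling's formula gives $\log B(n)=\sum_in_i\log f_i+O(\log N)$. Moreover,

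$$u(n+e_i)-u(n)=\log(f_i/q_i).\tag{7}$$

Suppose that the model has a shape with exponent $a$. Fix $\varepsilon>0$ and a compact convex $U\subset\Delta^\circ$. If $n,n'$ have sizes in $[\varepsilon N,N]$ and frequencies in $U$, then for large $N$

$$|u(n)-u(n')|\le CN^{-a}|n-n'|,\tag{8}$$

uniformly over the model. This follows by summing (7) along a shortest lattice path that stays within bounded distance of the segment from $n$ to $n'$.

We write KL for the Kullback–Leibler divergence.

### A.2 Proof of Theorem 1: necessity

Fix $p\in\Delta^\circ$.

*The origin belongs to $K(p)$.* Fix a prior in the model and add observations one at a time so that $f\to p$. By (7), $u(n)=o(N)$. If $\pi$ vanished near $p$, we would have $M(n)\le f^ne^{-cN}$ for some $c>0$, a contradiction. So $p$ is in the support of $\pi$.

If $0\notin K(p)$, there is $v$ such that $v\cdot y\ge2$ on $K(p')$ for all $p'$ near $p$. Take $\psi\ge0$ supported there, with $\psi(p)>0$. The $v$-component of the left side of (6) is eventually at least $N^{1-a}E_\pi[\psi(f)]$, which diverges. Hence $0\in K(p)$. This proves (4) for $a\ge1/2$.

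From now on let $a<1/2$. Fix $c\in T$ and $0<\varepsilon<1/2$, and put

$$W(c)=\max_{y\in K(p)}\big(\|y\|_p^2-2\langle c,y\rangle_p\big)\ge0,\qquad\mu(j)=jp-\frac{j^{1-a}}{a}\,c .$$

Let $N_0=\lceil\varepsilon N\rceil$. Choose counts $n^0$ and $n$, of sizes $N_0$ and $N$, within bounded distance of $\mu(N_0)$ and $\mu(N)$. All estimates below are uniform over the model as $N\to\infty$.

*An upper bound for $u(n)-u(n^0)$.* For large $j$,

$$Q_j=\mu(j+1)-\mu(j)=\mu(j)/j+j^{-a}c+O(j^{-1-a})$$

is a probability vector. Start a random walk at $S_{N_0}=n^0$, adding at step $j$ an independent observation with distribution $Q_j$. Stop it at the first time $J$ at which $|S_j-\mu(j)|>\sqrt N\log N$, or at $J=N$. Hoeffding's inequality gives $\Pr(J<N)=O(N^{-2})$. Hence, by (8),

$$E|u(n)-u(S_J)|=O(N^{1/2-a}\log N)=o(N^{1-2a}).$$

For $j<J$, let $f'$ be the frequencies of $S_j$ and $f'+j^{-a}y$ the prediction at $S_j$. Then $Q_j=f'+j^{-a}(c+o(1))$, and $y$ is within $o(1)$ of $K(p)$. By (7), the conditional mean of the next increment of $u$ is

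$$-\sum_iQ_{j,i}\log\Big(1+\frac{j^{-a}y_i}{f'_i}\Big)=j^{-2a}\Big(\tfrac12\|y\|_p^2-\langle c,y\rangle_p+o(1)\Big).$$

Summing over $j$ gives

$$u(n)-u(n^0)\le N^{1-2a}\Big(\frac{W(c)}{2(1-2a)}+o(1)\Big).\tag{9}$$

*A lower bound.* For large $N$ we have $n\ge n^0$. The function $P\mapsto P^{\,n^0-n}$ is then convex, so Jensen's inequality gives

$$M(n^0)/M(n)=E[P^{\,n^0-n}\mid n]\ge q^{\,n^0-n},$$

where $q=f+N^{-a}y$ is the prediction at $n$. With $f^0=n^0/N_0$, Stirling's formula yields

$$\begin{aligned}u(n)-u(n^0)&\ge N\,\mathrm{KL}(f\|q)-N_0\,\mathrm{KL}(f^0\|q)-O(\log N)\\&\ge N^{1-2a}\big(\tfrac12\|y\|_p^2-C\varepsilon^{1-2a}-o(1)\big).\end{aligned}\tag{10}$$

Here $C$ does not depend on $\varepsilon$, because $|f^0-q|$ is at most a fixed multiple of $N_0^{-a}$.

Together, (9) and (10) confine $y$ to a ball for every prior in the model. Take the convex hull, let $N\to\infty$, and then let $\varepsilon\to0$. We find $(1-2a)R^2\le W(c)$. Finally, the minimax theorem over the distributions on $K(p)$ gives

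$$\inf_cW(c)=\max_Y\inf_c\big(E\|Y\|_p^2-2\langle c,EY\rangle_p\big)=\sigma^2 .$$

This proves (4).

### A.3 Two local constructions

We shall perturb the uniform prior in a small ball. After rescaling, updating becomes Gaussian smoothing if $a\ge1/2$ and a minimization if $a<1/2$. These are the classical Hopf–Cole and Hopf–Lax formulae [13]. We first construct the perturbations in these two limits.

In this subsection $p$ is fixed and $T$ carries the Fisher metric at $p$. Let $K=K(p)$ satisfy (4), and let $K_\varepsilon$ be its closed $\varepsilon$-neighbourhood. Fix a unit vector $e$ and a point $y_*\in K$ maximizing $\langle e,y\rangle$. If $y_*=0$, the zero function proves both lemmas, so we assume $y_*\ne0$.

Write $G_\tau(x)=E\,G(x+\sqrt\tau Z)$, with $Z$ standard Gaussian on $T$.

**Lemma 1.** *Let $1/2\le a<1$, and put $\kappa=1$ if $a=1/2$ and $\kappa=0$ otherwise. For every $\varepsilon>0$ there is a compactly supported Lipschitz function $G\ge0$ such that*

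$$\Psi(x,\tau)=\frac{\tau^{1-a}\,\nabla G_\tau(x)}{1+\kappa G_\tau(x)}$$

*belongs to $K_\varepsilon$ for all $x\in T$ and $\tau>0$, and $\|\Psi(0,1)-y_*\|\le\varepsilon$.* ■

*Proof.* Let $e_*=y_*/\|y_*\|$, let $\Phi$ be the normal distribution function, and put

$$G^0(x)=c\,\Phi\big((\langle x,e_*\rangle+s_0)/\sqrt{t_0}\big).$$

The corresponding function $\Psi^0$ is

$$\Psi^0(x,\tau)=A(\tau)\,\frac{c\,\Phi'(z)}{1+\kappa c\,\Phi(z)}\,e_*,\qquad A(\tau)=\frac{\tau^{1-a}}{\sqrt{\tau+t_0}},\qquad z=\frac{\langle x,e_*\rangle+s_0}{\sqrt{\tau+t_0}} .$$

If $a>1/2$, take $t_0=(2a-1)/(2-2a)$, so that $A$ is largest at $\tau=1$. If $a=1/2$, take $t_0$ small, so that $A(1)$ is close to $\sup A=1$.

The maximum over $z$ of the middle factor increases continuously from 0 to $\infty$ with $c$. Choose $c$ so that $\sup\|\Psi^0\|=\|y_*\|$. Choose $s_0$ so that the maximizing $z$ corresponds to $(x,\tau)=(0,1)$. Then $\Psi^0$ takes values in the segment $[0,y_*]\subset K$, and we may assume $\|\Psi^0(0,1)-y_*\|\le\varepsilon/2$.

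To obtain compact support, put $G(x)=\chi(\|x\|)G^0(x)$ with $\chi(t)=\max(0,1-\eta\log^+t)$. Let $\lambda=\chi(\|x\|+\sqrt\tau)$. Then

$$\big|\chi(\|x+\sqrt\tau Z\|)-\lambda\big|\le\eta\min\Big\{\sqrt\tau\,(1+\|Z\|),\ \Big|\log\frac{\|x+\sqrt\tau Z\|}{\|x\|+\sqrt\tau}\Big|\Big\}.$$

The ratio inside the logarithm is at most $1+\|Z\|$. It is at most $t$ with probability $O(t)$, uniformly in $x$ and $\tau$. So the logarithm has uniformly bounded second moment.

Since $\nabla G_\tau(x)=\tau^{-1/2}E[Z\,G(x+\sqrt\tau Z)]$ and $\tau^{1/2-a}\min(1,\sqrt\tau)\le1$, we obtain uniformly

$$\Psi=\frac{\lambda\,\tau^{1-a}\nabla G^0_\tau}{1+\kappa\lambda G^0_\tau}+O(\eta).$$

The first term lies in the segment $[0,\Psi^0]$, and $\lambda=1$ at $(0,1)$. It remains to take $\eta$ small. □

**Lemma 2.** *Let $0<a<1/2$. For every $\varepsilon>0$ there is a compactly supported Lipschitz function $V\ge0$ such that, for all $x\in T$ and $\tau>0$, every minimizer of*

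$$w\longmapsto V(x+w)+\frac{\|w\|^2}{2\tau}\tag{11}$$

*belongs to $\tau^aK_\varepsilon$. For $(x,\tau)=(0,1)$, every minimizer satisfies $\langle e,w\rangle\ge\langle e,y_*\rangle-\varepsilon$.* ■

*Proof. Step 1: a strict inequality.* By Carathéodory's theorem, the vector $Y$ in (4) may be taken finitely supported. If equality holds in (4), some atom has norm less than $R$. Splitting it symmetrically into two nearby points makes the inequality strict. Discard any atom at 0 and renormalize. Then mix in, with small weight, a centred distribution whose atoms are $y_*$, $-\eta y_*$ and $\pm\eta$ times the vectors of an orthonormal basis, with $\eta$ small.

We obtain non-zero points $y_1,\dots,y_k\in K_\varepsilon$ of norms $\ell_j\le R$, and weights $\omega_j>0$, with

$$\sum_j\omega_j=1,\qquad\sum_j\omega_jy_j=0,\qquad\sum_j\omega_j\ell_j^2>(1-2a)R^2 .$$

The points include $y_*$ and positively span $T$. Choose $b\in(0,a)$ and $L>R$ such that $\sum_j\omega_j\ell_j^2=(1-2b)L^2$.

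*Step 2: one function for each atom.* Put $\gamma_j=((1-2b)L^2-\ell_j^2)/(2b\ell_j)$. Then

$$\sum_j\omega_j\ell_j\gamma_j=0,\qquad\gamma_j+\ell_j=\frac{(1-2b)(L^2-\ell_j^2)}{2b\ell_j}>0 .$$

Define $v_j$ on $[\ell_j,\infty)$ by

$$v_j\big((\gamma_j+\ell_j)t^b-\gamma_j\big)=\tfrac12(L^2-\ell_j^2)\,t^{2b-1},\qquad t\ge1.$$

Its slope at this point is $-\ell_jt^{b-1}$. Extend it linearly to the left with slope $-\ell_j$. Then $v_j$ is positive, convex, Lipschitz and strictly decreasing, and it tends to 0 at $+\infty$.

Let $V_j(x)=v_j(\langle x,y_j\rangle/\ell_j)$, and let $U_j(x,\tau)$ be the minimum of (11) for $V_j$. It is a convex, strictly decreasing function of $s_j=\langle x,y_j\rangle/\ell_j$. The minimizer is $\lambda y_j$, where $\lambda\in(0,\tau]$ is non-increasing in $s_j$.

For $\tau\ge1$ and $s_j=\gamma_j(\tau^b-1)$, the first-order condition holds at $t=\tau$. It gives

$$\lambda=\tau^b,\qquad U_j=H(\tau):=\tfrac12L^2\tau^{2b-1}.$$

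Consequently, for $\tau\ge1$,

$$U_j(x,\tau)\le H(\tau)\iff s_j\ge\gamma_j(\tau^b-1)\ \Longrightarrow\ \lambda\le\tau^b.\tag{12}$$

*Step 3: their minimum.* For every $x$,

$$\sum_j\omega_j\ell_j\big(s_j-\gamma_j(\tau^b-1)\big)=0 .$$

Some term is therefore non-negative, and so $\min_jU_j\le H(\tau)$ for $\tau\ge1$.

Let $\widetilde V=\min_jV_j$. A minimizer of (11) for $\widetilde V$ is a minimizer for some $V_j$ with least $U_j$. By (12), it equals $\lambda y_j$ with $\lambda\le\tau^b\le\tau^a$ if $\tau\ge1$. If $\tau\le1$, we have $\lambda\le\tau\le\tau^a$. In both cases it lies in $\tau^aK_\varepsilon$. At $(x,\tau)=(0,1)$ all the $U_j$ equal $H(1)$, so $y_*$ is a minimizer.

*Step 4: compact support.* Since the $y_j$ positively span $T$, $\widetilde V$ tends to 0 at infinity. Let $C_0=\sup\widetilde V$ and put

$$V(x)=\min\big\{\widetilde V(x),\ (\rho-\|x\|)_+\big\}.$$

A minimizer $w$ at which $V(x+w)=\widetilde V(x+w)$ is covered by Step 3. Any other minimizer satisfies $\|x+w\|\ge\rho-C_0$.

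Choose $\tau_1\ge1$ with $L\tau_1^{b-a}\le\varepsilon$. If $\tau\ge\tau_1$, then $\|w\|^2\le2\tau H(\tau)$, so $\|w\|\le\varepsilon\tau^a$.

If $\tau\le\tau_1$, comparison with $w=0$ gives $\|w\|^2\le2\tau\widetilde V(x)$. Hence $\|x\|\ge\rho-C_0-\sqrt{2\tau_1C_0}$. For large $\rho$ this makes $\widetilde V(x)\le\varepsilon^2\tau_1^{2a-1}/2$, and again $\|w\|\le\varepsilon\tau^a$.

For large $\rho$, $y_*$ is still a minimizer at $(0,1)$. Let $w$ be a minimizer at $(\varepsilon e,1)$. Comparing the points $y_*$ and $\varepsilon e+w$ in the two problems and adding the inequalities gives $\langle e,\varepsilon e+w-y_*\rangle\ge0$. Replacing $V$ by $V(\cdot+\varepsilon e)$ completes the proof. □

### A.4 Proof of Theorem 1: sufficiency

We use priors proportional to $g(p)\,dp$, with $g$ positive and Lipschitz on $\Delta$. The uniform prior has posterior expectation $E_0$ and prediction $\tilde f=(n+\mathbf 1)/(N+m)$. Put $y_g(n)=N^a(q-\tilde f)$. Since $|\tilde f-f|=O(1/N)$, we may replace $f$ by $\tilde f$ in (2). By (3),

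$$y_g(n)=\frac{N^a}{N+m}\,E[\nabla_\theta\log g\mid n]=\frac{N^a}{N+m}\,\frac{E_0[\nabla_\theta g]}{E_0[g]} .\tag{13}$$

For $k\ge m$, let $\Delta^{(k)}=\{p\in\Delta:\min_ip_i\ge1/k\}$. Call $g$ *$k$-good* if

- (a) $|q-\tilde f|\le1/k$ for all $n$;
- (b) $\operatorname{dist}(y_g(n),K(f))\le1/k$ whenever $f\in\Delta^{(k)}$.

**Claim.** For every $k$ there is $N_k$ with the following property. For all counts $n^*$ with size $N^*\ge N_k$ and frequencies $f^*\in\Delta^{(k)}$, and every Euclidean unit vector $\nu\in T$, some $k$-good $g$ satisfies

$$\nu\cdot y_g(n^*)\ge\max_{y\in K(f^*)}\nu\cdot y-1/k .\tag{14}$$

Suppose that this fails along a sequence with $N^*\to\infty$. We may assume that $f^*\to p$ and $\nu\to\nu_\infty$. The functional $y\mapsto\nu_\infty\cdot y$ is a multiple, by a factor in $(0,1]$, of $\langle e,y\rangle_p$ for a Fisher unit vector $e$. Note also that $|y|\le\|y\|_p$.

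Apply Lemma 1 or 2 with this $e$ and $\varepsilon=1/(2k)$, and define

$$\begin{aligned}g(P)&=1+\delta\,G\big((P-f^*)/r\big),& r&=(N^*)^{-1/2},&\delta&=(N^*)^{1/2-a}&&\text{if }a\ge1/2,\\ g(P)&=\exp\big(-\Lambda V((P-f^*)/r)\big),& r&=(N^*)^{-a},&\Lambda&=(N^*)^{1-2a}&&\text{if }a<1/2.\end{aligned}$$

In both cases $g$ is uniformly bounded, equals 1 outside a ball $D$ of radius $O(r)$ around $f^*$, and satisfies $|\nabla_\theta\log g|\le C(N^*)^{1-a}$.

We show that $g$ is eventually $k$-good. It suffices to pair the sequence $n^*$ with an arbitrary sequence $n$ and to verify (a) and (b) along a subsequence. If $n$ is constant, then $q\to\tilde f$ by bounded convergence. Both conditions then hold, since $K$ contains 0.

So let $N\to\infty$ and $f\to p'\in\Delta$. The posterior density is proportional to $g(P)e^{-N\mathrm{KL}(f\|P)}$. By Pinsker's inequality, its integral over $|P-f|\ge\eta$ is $O(e^{-N\eta^2/2})$. There is also a fixed small ball in $\Delta^\circ$, near $p'$ and away from $p$, on which eventually $g=1$ and $\mathrm{KL}(f\|P)\le\eta^2/4$. Hence $q\to p'$, which gives (a).

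For (b), assume $f\in\Delta^{(k)}$ and $N^*/N\to\tau\in[0,\infty]$. Under $E_0$, the law of $\sqrt N(P-f)$ converges in total variation to the standard Gaussian for the Fisher metric at $p'$.

*Case $\tau=0$.* By (13), $|y_g(n)|\le C(N^*/N)^{1-a}\to0$.

*Case $\tau=\infty$, $a\ge1/2$.* Since $g\ge1$, the Cauchy–Schwarz inequality gives

$$|y_g(n)|\le CN^a\delta\,E_0\big[|P-\tilde f|\,1_D\big]\le C(N/N^*)^{a-1/2}E_0[1_D]^{1/2}.$$

This tends to 0, because $D$ has radius $o(N^{-1/2})$.

*Case $\tau=\infty$, $a<1/2$.* In the variable $w=N^a(P-f)$, the ball $D$ has vanishing radius. The unnormalized posterior density is at most $\exp(-N^{1-2a}|w|^2/2)$. It is at least $\exp(-CN^{1-2a}|w|^2)$ for $|w|\le1$ outside $D$. Thus the posterior mean of $|w|$ tends to 0, and so does $y_g(n)$.

*Case $0<\tau<\infty$.* Suppose first that $(f-f^*)/r\to x\in T$. Then $p'=p$.

If $a\ge1/2$, (13) and the convergence in total variation give $y_g(n)\to\Psi(x,\tau)\in K_\varepsilon$.

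If $a<1/2$, the posterior density of $w=(P-f)/r$ is proportional to $e^{-\Lambda I(w)}$, where

$$I(w)=V\Big(\frac{f-f^*}{r}+w\Big)+\frac N\Lambda\,\mathrm{KL}(f\|f+rw).$$

The functions $I$ converge locally uniformly to (11) and are bounded below by a positive multiple of $|w|^2$. Since $\Lambda\to\infty$, the posterior mean distance from $w$ to the minimizers of (11) tends to 0. As $N^ar\to\tau^{-a}$ and $K_\varepsilon$ is convex, all limit points of $y_g(n)$ lie in $K_\varepsilon$.

If instead $|f-f^*|/r\to\infty$, the translates of $G$ or $V$ vanish on every bounded set eventually. The same two arguments give $y_g(n)\to0$.

This proves (b). Taking $n=n^*$, so that $(x,\tau)=(0,1)$, the last assertions of the lemmas give (14) for large $N^*$. This contradiction proves the Claim.

*The model.* Take the $N_k$ strictly increasing. At stage $k$, consider all $n^*$ with $N_k\le N^*<N_{k+1}$ and $f^*\in\Delta^{(k)}$, and all $\nu$ in a finite $1/k$-net of the unit sphere. For each pair, select one prior as in the Claim. Let $\mathscr M$ consist of all selected priors and all priors of IDM with $s=1$. The latter make $\mathscr M$ near-ignorant.

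Fix $k$. Every prior selected at stage $k$ or later is $k$-good. The finitely many earlier priors, and those of IDM, satisfy $|q-f|\le C_k/N$. Since $0\in K(f)$ and $a<1$, the set $N^a(\mathscr C(n)-f)$ is eventually within $2/k$ of $K(f)$ for $f\in\Delta^{(k)}$. Inequality (14) gives the matching lower bound on its support function. This proves (2).

The same splitting and (a) give $\max_{q\in\mathscr C(n)}|q-f|\to0$ uniformly. If $K$ is equivariant, permutations preserve $k$-goodness, and we may include all permutations of the selected priors.

### A.5 Proof of Theorem 2

Call $F:T\to\mathbb R$ *admissible* if $F(\xi)-F(\theta)\le d(\theta,\xi)$ for all $\theta,\xi$. Equivalently, $F$ is locally Lipschitz and $\nabla_\theta F\in K(p(\theta))$ almost everywhere.

*A local formula.* Let $N\to\infty$ and $f\to p\in\Delta^\circ$. Consider priors with densities $e^{F_N}$ on $\Delta^\circ$, with $F_N$ admissible. Suppose that their posterior mass outside each neighbourhood of $p$ is exponentially small. By the Arzelà–Ascoli theorem, along a subsequence,

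$$\sqrt N\Big(F_N\big(\theta(f)+w/\sqrt N\big)-F_N\big(\theta(f)\big)\Big)\longrightarrow\widetilde F(w)$$

locally uniformly. The gradients converge weakly, and $\nabla\widetilde F\in K(p)$ almost everywhere.

The posterior law of $w=\sqrt N(\theta-\theta(f))$ converges in total variation to that of a non-degenerate Gaussian $Z$. Integration by parts as in (3), with a smooth cutoff equal to 1 near $p$, gives

$$N(q-f)\longrightarrow E\,\nabla\widetilde F(Z)\in K(p).\tag{15}$$

*Necessity.* Let $\pi$ belong to a model with shape $K$ and exponent 1. By (6), $\partial_v\pi\le h(\theta,v)\,\pi$ as distributions on $T$, for every $v$. The mollifications of $\pi$ satisfy the same inequalities with $h+o(1)$, locally uniformly. Since $\pi(\Delta^\circ)>0$, Gronwall's inequality shows that their logarithms are locally bounded and locally equi-Lipschitz. Thus $\pi$ has a density $e^F$ on $\Delta^\circ$, with $F$ admissible.

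It follows that $d(\theta,\xi)+d(\xi,\theta)\ge0$. The integral in (5) is finite because $F(\theta)\ge F(0)-d(\theta,0)$.

So far we have not used the interior of $K$. A model with a shape of exponent $a>1$ would have shape $\{0\}$ with exponent 1. Then $F$ would be constant, contradicting integrability. This proves the last assertion of the theorem.

Next, put $n'=\lceil n/2\rceil$. By (8), $|u(n)-u(n')|\le C$. The posterior probability of a set $A$ is therefore at most

$$\sup_{P\in A}P^{\,n-n'}\,\frac{M(n')}{M(n)}\le C\sup_{P\in A}P^{\,n-n'}\,\frac{B(n')}{B(n)} .$$

If $A$ avoids a neighbourhood of $p$, this is exponentially small, uniformly over the model. So (15) applies to every sequence of its priors.

Suppose that $d(\xi,\xi')+d(\xi',\xi)=0$ with $\xi\ne\xi'$. Nearly optimal loops through these points cross every small sphere around $\xi$. By continuity of $d$, for large $N$ there is a unit vector $v_N$ such that $\zeta=\xi+v_N/\sqrt N$ satisfies $d(\xi,\zeta)+d(\zeta,\xi)=0$. Hence $F(\zeta)-F(\xi)$ is the same for all admissible $F$. Pass to a subsequence with $v_N\to v$.

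Choose counts with $\theta(f)=\xi+O(1/N)$, and priors in the model with $v\cdot N(q-f)\to h(\xi,v)$. By (15), $\partial_v\widetilde F=h(\xi,v)$ almost everywhere. Thus $\sqrt N(F_N(\zeta)-F_N(\xi))\to h(\xi,v)$.

Priors that asymptotically minimize $v\cdot N(q-f)$ give the limit $-h(\xi,-v)$ instead. The two limits must agree, so $K(p(\xi))$ has zero width in direction $v$. This contradicts the assumption on its interior.

*Sufficiency.* Under (5), $d$ is finite, vanishes on the diagonal, and is locally Lipschitz. Each function $-d(\cdot,\xi)$ is admissible. Let $F_0=-d(\cdot,0)$, and take all priors proportional to $e^Fd\theta$ with $F$ admissible and $F_0\le F\le F_0+1$. Their posteriors concentrate exponentially and uniformly. By (15), all limit points of $N(q-f)$ lie in $K(p)$.

For the reverse inclusion, let $\theta_0=\theta(p)$. We have

$$d(\theta,\xi)=h(\theta_0,\xi-\theta)+o(|\xi-\theta|)\qquad\text{as }\theta,\xi\to\theta_0 .\tag{16}$$

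The segment gives the upper bound. For the lower bound, any compact convex $K'$ in the interior of $K(p)$ is contained in the values of $K$ on a small ball around $\theta_0$. Paths inside that ball have length at least $\max_{y\in K'}y\cdot(\xi-\theta)$. Paths reaching its boundary have length bounded below by a positive constant, by (5) and compactness.

Fix $\nu\in T$ and $t>0$, and put $\xi=\theta(f)+t\nu/\sqrt N$. Truncate $F_0(\xi)+\frac12-d(\cdot,\xi)$ from below by $F_0$ and from above by $F_0+1$. The result is admissible, and the truncation has no effect near $\theta_0$.

By (16), the limit in (15) is the mean of a point of $K(p)$ maximizing $y\cdot(t\nu-Z)$. As $t\to\infty$, its $\nu$-component tends to $h(\theta_0,\nu)$. The support functions therefore converge, which proves (2).

### A.6 Proof of Theorem 3

*Part 1.* Identity (3) gives $\mathscr C(n)\subset(f+K/N)\cap\Delta$.

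Conversely, let $y\in K$ with all $n_i+y_i>0$. Choose $\eta>0$ such that $K$ contains the Euclidean ball of radius $\eta$. The functions

$$F_t(\theta)=\min\{y\cdot\theta,\ t-\eta|\theta|\}$$

define priors in the model. As $t\to\infty$, $p^ne^{F_t}$ increases to $p^{n+y}$. The posterior therefore converges to the Dirichlet distribution with parameter $n+y$, whose mean is $f+y/N$. These points are dense in $(f+K/N)\cap\Delta$, because 0 is interior to $K$.

The model is invariant under translations of $\theta$. It thus contains priors concentrated arbitrarily close to each vertex, which gives near-ignorance.

*Part 2.* Choose $k$ so large that $\mathscr C(n)\subset\{p:\min_ip_i\ge1/(2m)\}$ for all $n$ between $n^0=k\mathbf 1$ and $n^0+\mathbf 1$. Every prior in the model then satisfies $E[\prod_iP_i\mid n^0]\ge(2m)^{-m}$. For any count vector $l$ with largest entry $L\ge1$, Jensen's inequality gives $E[P^l\mid n^0]\ge(2m)^{-mL}$.

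For $n\ge n^0$ we have $q_i\ge E[P^{\,n-n^0+e_i}\mid n^0]$. Hence $\mathscr C(n)\subset\Delta^\circ$ for all $n\ge n^0$.

Take $n=(k,\dots,k,N-(m-1)k)$ and $\eta>0$ with $\eta(e_m-e_1)\in K$. If $\eta Nr_N\ge k$, then $(f+r_NK)\cap\Delta$ meets the face $p_1=0$, which is impossible. So $Nr_N$ is bounded.

Finally, put $X(n)=N(q-f)$. For every prior, $X(n)=\sum_iq_iX(n+e_i)$, since posterior means form a martingale. For large $N$ and nearly equal counts, $f+r_NK$ lies inside $\Delta$. The identity then gives $Nr_NK\subset(N+1)r_{N+1}K$. Thus $Nr_N$ is eventually non-decreasing, and it converges.
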